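\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{xmp}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\bf Unbiased gradients for discrete neural networks\\ with variance independent of the width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gradient estimators for networks of stochastic binary units face a persistent trade-off.
The unbiased ones become noisier or more expensive as the network widens, while the continuous relaxations reduce their bias only at the price of a diverging variance.
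We show that this trade-off can be removed when the weight matrices and the Hessian of the loss have bounded absolute row and column sums.
First, we prove that every unit-wise surrogate with bias $\eps$, including Gumbel-softmax with any temperature in each layer, has variance $\Omega(\eps^{-L})$ at depth $L$.
Then, we let each regularised unit transmit its regularisation to the next layer, which lowers the variance to $O(\eps^{-1})$ at every depth.
Finally, by coupling four regularised passes, we obtain an exactly unbiased estimator whose variance per parameter is bounded independently of the width.
No such estimator exists if the loss is probed only at binary points, or if its Hessian is bounded only in spectral norm.
\end{abstract}

\section{Introduction}

Many models in machine learning take discrete random decisions.
Examples are sigmoid belief networks, autoencoders with binary codes, gated architectures, and quantized networks trained under injected noise.
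Their expected loss depends smoothly on the parameters.
A sampled decision, however, is piecewise constant, and backpropagation carries no information through it.

For continuous random variables, the reparameterisation gradient has three properties.
It is unbiased, it costs a bounded number of passes through the network, and the variance of each coordinate is controlled by norms of the weights, whatever the number of units.
The search for a counterpart for binary units goes back at least to Bengio, L\'eonard and Courville \cite{Bengio}, and it has produced two kinds of methods:
\begin{itemize}
\item \textit{unbiased estimators}, such as the score function and its variance-reduced forms \cite{Williams,ARM,DisARM,Stein}, or local expectations, which re-evaluate the loss once per unit \cite{Titsias};
\item \textit{surrogate gradients}, such as the straight-through rule \cite{Bengio}, the Gumbel-softmax relaxation \cite{Jang,Maddison} and their refinements \cite{Paulus,ReinMax,WangBui}, which are cheap but biased.
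\end{itemize}

Several works combine features of the two.
REBAR and RELAX \cite{REBAR,RELAX} use a relaxation as a control variate, but retain a score term multiplied by a residual of the whole loss.
The path sample-analytic method \cite{PSA} has the cost of backpropagation and is biased in general.
Stochastic derivatives \cite{Arya} are unbiased in forward mode, whereas their smoothed, reverse-mode version is not.
Chung \cite{Chung} gives an unbiased layer-by-layer rule for networks made only of Bernoulli-logistic units, in which the output units still rely on the score function.

Depth adds a further difficulty.
Shekhovtsov \cite{Shekhovtsov} observed that, at temperature $\lambda$, a non-negligible Gumbel-softmax gradient crosses $L$ layers with probability $O(\lambda^L)$.
Wagner, Khajwal and Ong \cite{DSGD} bound the variance for smoothed programs of nesting depth $L$ by $O(\lambda^{-L})$, and slow down their annealing accordingly.

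To our knowledge, no estimator was known to have all three properties, even for one layer of binary units feeding a black-box loss.
We construct one, at every depth, under bounds on the absolute row and column sums of the weight matrices and of the Hessian of the loss.

Our starting point is the \textit{transmission property} of Leonardi and Spallanzani \cite{LS}.
They prove, by induction on the layers, that a regularised Heaviside network converges pointwise to the discrete one when the transition zone of each layer is wide compared with the error left by the preceding layer.
Their condition constrains a deterministic annealing schedule, and they do not study gradient estimators.
We shall see that no schedule fixed in advance can solve our problem.
We therefore impose transmission \textit{sample by sample}: a unit is regularised with a probability that dominates the error handed to it by its regularised parents.

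The construction also uses known tools.
Writing a difference $F(1)-F(0)$ as the mean of $F'$ at a uniform point appears in \cite{Andriyash,Chung}, and sampling paths of a computational graph appears in \cite{Oktay}.
Multilevel estimation with Richardson extrapolation is due to Giles \cite{Giles}, and we remove the bias by a random choice of level as in Rhee and Glynn \cite{Rhee}.
Wolf and Anderson \cite{Wolf} couple four processes to estimate second derivatives in reaction networks.
The new ingredients are the transmission rule and a second-order convergence estimate for it that does not involve the width.

\bigskip
The remaining sections proceed in this order.
\begin{itemize}
\item Section~\ref{sec:notation} introduces the networks and the two kinds of regularisation that we compare.
\item Section~\ref{sec:lower} proves that unit-wise surrogates with bias $\eps$ have variance $\Omega(\eps^{-L})$ (Theorem~\ref{th:lower}).
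\item Section~\ref{sec:transmission} establishes first- and second-order convergence under transmission (Theorem~\ref{th:convergence}). A single pass then gives bias $\eps$ and variance $O(\eps^{-1})$.
\item Section~\ref{sec:unbiased} contains the main result, Theorem~\ref{th:main}: four passes give zero bias and a variance bound independent of the width. Theorem~\ref{th:tight} shows two ways in which its setting cannot be changed.
\end{itemize}

\section{Notation and definitions}\label{sec:notation}

\subsection{Stochastic feedforward networks}

A network has $L\ge1$ \textbf{layers}, with disjoint finite sets of units $I^1,\dots,I^L$.
We write $I$ for their union and $N\coloneqq|I|$.
The input is a fixed vector $\x^0\in[0,1]^{I^0}$.
A unit $k\in I^\ell$ has the \textbf{pre-activation}
\[
s_k\coloneqq b_k+\sum_{j\in I^{\ell-1}}w_{jk}x_j
\]
and a $C^2$ \textbf{activation function} $\sigma_k:\R\to[0,1]$ with $|\sigma_k'|,|\sigma_k''|\le1$.
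A \textbf{smooth unit} outputs $x_k=\sigma_k(s_k)$.
A \textbf{binary unit} outputs $1$ with probability $\sigma_k(s_k)$ and $0$ otherwise.
Given the earlier layers, the units of a layer are independent.
The two types can be mixed freely.

\begin{xmp}
A Heaviside unit with additive noise, $x_k=\one[s_k-\xi_k\ge0]$, is a binary unit whose activation is the distribution function of $\xi_k$.
Logistic noise gives the \textit{logistic unit}, with $\sigma(s)=1/(1+e^{-s})$.
\end{xmp}

The \textbf{loss} is a $C^2$ function $f:[0,1]^I\to\R$ of all the units, available through calls to $(f,\nabla f)$.
We want the derivatives of $J\coloneqq\E f(\x)$ with respect to all biases and weights.
For some $M\ge1$, we assume that the weights between any two consecutive layers among $I^1,\dots,I^L$ satisfy
\begin{equation}\label{eq:A1}
\max_k\sum_j|w_{jk}|\le M,\qquad \max_j\sum_k|w_{jk}|\le M,
\end{equation}
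and that the loss, after rescaling, satisfies
\begin{equation}\label{eq:A2}
\sup|\partial_jf|\le1,\qquad \sum_{k\in I}\sup|\partial_j\partial_kf|\le1\qquad\text{for all }j\in I.
\end{equation}
The biases and the input weights are unrestricted.
We set $\Lambda\coloneqq M+1$.

\begin{xmp}
Condition \eqref{eq:A1} holds uniformly in $N$ for a fixed convolutional architecture on growing images, for bounded weights on graphs of bounded degree, and for dense layers of width $n$ with weights $O(1/n)$.
Up to a constant factor, \eqref{eq:A2} holds for sums of smooth local terms, such as a per-pixel loss, and for mean-field interactions.
The loss can be of order $N$, and the estimator is not told which units interact in it.
\end{xmp}

Our upper bounds are uniform in $\x^0$ and $f$.
They therefore persist when these are drawn from a data distribution.

\subsection{Unit-wise surrogates}

A \textbf{unit-wise surrogate} assigns to each layer $\ell$ and each $s\in\R$ a probability law $Q^\ell(s)$ on $[0,1]\times\R$, measurable in $s$.
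In the forward pass, each $k\in I^\ell$ draws a value and a slope $(x_k,d_k)\sim Q^\ell(s_k)$, independently given the earlier layers.
The backward pass estimates $\partial J/\partial b_k$ by
\[
G_k\coloneqq d_k\Big(\partial_kf(\x)+\sum_{k'\in I^{\ell+1}}w_{kk'}G_{k'}\Big),\qquad I^{L+1}\coloneqq\emptyset .
\]

\begin{xmp}
Take $x=\sigma_{\lambda^\ell}(s-\xi)$ and $d=\partial x/\partial s$, where $\sigma_{\lambda^\ell}$ is any regularised Heaviside function.
This gives the layer-wise regularisations of \cite{LS} applied to noisy units, and in particular binary Gumbel-softmax with arbitrary temperatures $\lambda^1,\dots,\lambda^L$.
The binary versions of the rules in \cite{Bengio,Paulus,ReinMax} are unit-wise surrogates with $x\in\{0,1\}$.
\end{xmp}

\subsection{Melting and transmission}

Given $\Gamma\subseteq I$, the network \textbf{melted on $\Gamma$} is the one in which each binary unit $k\in\Gamma$ outputs an independent uniform variable $u_k\in[0,1]$.
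All other units follow their usual rules.

To interpret this, write a binary unit as $\one[\sigma(s)-U\ge0]$ with $U$ uniform, and replace the step by a linear ramp of width $\lambda$.
Away from saturation, the unit falls on the ramp with probability $\lambda$, and its output is then uniform.
Thus the probability of being melted plays the part of a temperature.

\begin{dfn}[Transmission]\label{dfn:transmission}
From every $i\in I^1$ we start an independent random \textbf{path} $\gamma_i$.
At a unit $j$, the path moves to the unit $k$ of the next layer with probability $|w_{jk}|/\Lambda$, and it stops with the remaining probability.
A \textbf{pass with seeds} $S\subseteq I^1$ is a sample of the network melted on $\Gamma(S)\coloneqq\bigcup_{i\in S}\gamma_i$.
\end{dfn}

\begin{rmk}
Given the seeds and the paths up to layer $\ell-1$, a unit $k\in I^\ell$ belongs to $\Gamma(S)$ with probability at least
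\[
1-\exp\Big(-\Lambda^{-1}\sum_{j\in\Gamma(S)\cap I^{\ell-1}}|w_{jk}|\Big).
\]
The sum bounds the error that the melted parents directly cause in $s_k$.
This is our sample-wise form of the transmission property.
\end{rmk}

For a path $\kappa=(k_1,\dots,k_m)$ with $k_\ell\in I^\ell$, let $w_\kappa$ be the product of the weights along it (equal to $1$ if $m=1$), and let $e(\kappa)\coloneqq k_m$.
When $w_\kappa\ne0$, set $\omega(\kappa)\coloneqq w_\kappa/\P(\gamma_{k_1}=\kappa)$.
Every stopping probability is at least $1/\Lambda$, so $|\omega(\kappa)|\le\Lambda^L$.
The \textbf{probe} of $j\in I^1$ is
\[
T_j(\x)\coloneqq\omega(\gamma_j)\,\partial_{e(\gamma_j)}f(\x)\prod_{k\in\gamma_j}\sigma_k'(s_k(\x)).
\]
We write $T_j[S]$ for its value on a pass with seeds $S$.
One call to $\nabla f$ gives all the probes of a pass.

Apart from $\omega(\gamma_j)$, each factor of $T_j$ is bounded by $1$.
Hence \eqref{eq:A1} and \eqref{eq:A2} give numbers $a_k\ge0$, depending on $\gamma_j$ but not on $\x,\x'$, such that
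\begin{equation}\label{eq:probe}
|T_j|\le\Lambda^L,\qquad |T_j(\x)-T_j(\x')|\le\sum_{k\in I}a_k|x_k-x_k'|,\qquad \sum_ka_k\le\Lambda^L\big(1+(L-1)M\big)\le\Lambda^{2L}.
\end{equation}

A random subset of $I^1$ has \textbf{density} $\lambda$ if it contains each unit with probability $\lambda$, independently of the other units and of the paths.
For such a set $S$ we define
\[
h_j(\lambda)\coloneqq\E\,T_j[S\cup\{j\}],\qquad 0\le\lambda\le1.
\]

\section{Unit-wise surrogates pay for every layer}\label{sec:lower}

The exponent $L$ in \cite{Shekhovtsov,DSGD} concerns sigmoidal relaxations at a common temperature.
Here we show that it survives every choice of shapes, slopes and layer-dependent temperatures.

\begin{thm}[Cost of depth]\label{th:lower}
Consider the networks with $L$ layers of two binary logistic units that satisfy \eqref{eq:A1} with $M=1$, with losses satisfying \eqref{eq:A2}.
Let $0<\eps\le1/216$.
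Suppose that a unit-wise surrogate satisfies $|\E G_k-\partial J/\partial b_k|\le\eps$ for every $k$ on all these instances.
Then, on one of them, some coordinate has
\[
\operatorname{Var}G_k\ge(216^2\eps)^{-L}-1 .
\]
\end{thm}

\begin{proof}
Fix $\ell$ and $s\in[0,1]$, and let $(x,d)\sim Q^\ell(s)$.
Take all weights equal to zero and all biases equal to $s$, and let $k,k'$ be the units of layer $\ell$.
Put $\chi(x)\coloneqq x(1-x)/3$, so that $0\le\chi\le1/12$, $|\chi'|\le1/3$ and $|\chi''|=2/3$.
Note that $\sigma'(s)\ge1/6$.
We test three losses, each of which satisfies \eqref{eq:A2}.

The loss $f=x_k$ gives $\E d\ge1/6-\eps\ge1/12$.
The loss $f=x_k\chi(x_{k'})$ vanishes at binary points, so $J\equiv0$ and $\E d\cdot\E\chi(x)\le\eps$.
Therefore $\E\chi(x)^2\le\E\chi(x)/12\le\eps$.
The loss $f=\int_0^{x_k}\chi$ has $\partial J/\partial b_k=\sigma'(s)/18$, so $\E[d\chi(x)]\ge1/108-\eps\ge1/216$.
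By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:slope}
\E d^2\ge(216^2\eps)^{-1}\qquad\text{for every }\ell\text{ and every }s\in[0,1].
\end{equation}

Now put weight $1$ on the edges of a path $(k_1,\dots,k_L)$, set all other parameters to zero, and take $f=x_{k_L}$.
All pre-activations lie in $[0,1]$, and $G_{k_1}=\prod_\ell d_{k_\ell}$.
Applying \eqref{eq:slope} conditionally, from the last layer to the first, we obtain $\E G_{k_1}^2\ge(216^2\eps)^{-L}$.
Since $|\E G_{k_1}|\le1/4+\eps\le1$, the claim follows.
\end{proof}

\begin{rmk}
Consequently, averaging a unit-wise surrogate to root-mean-square error $\eps$ takes $\Omega(\eps^{-L-2})$ passes in the worst case.
A unit that sees only its pre-activation must be cold almost always, including on the rare samples in which a parent needs it to pass a gradient.
Transmission warms it on those samples.
\end{rmk}

\section{Regularising a network by transmission}\label{sec:transmission}

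\subsection{Melting a single path}

\begin{lem}\label{lem:path}
For every $j\in I^1$ we have $h_j(0)=\partial J/\partial b_j$.
\end{lem}

\begin{proof}
Let $V^\ell(\x^1,\dots,\x^\ell)$ be the expected loss when the first $\ell$ layers are clamped to arbitrary values in $[0,1]$ and the others are sampled.
Thus $V^0=J$.
For $k\in I^\ell$, put $g_k\coloneqq\partial V^{\ell-1}/\partial b_k$, a function of the layers before $\ell$.

If $k$ is binary, then, averaging over the other units of its layer and over $u_k$,
\[
g_k=\sigma_k'(s_k)\,\E\big[V^\ell|_{x_k=1}-V^\ell|_{x_k=0}\big]=\sigma_k'(s_k)\,\E\big[\partial_kV^\ell|_{x_k=u_k}\big].
\]
If $k$ is smooth, the chain rule gives $g_k=\sigma_k'(s_k)\E[\partial_kV^\ell]$.
In both cases layer $\ell$ is sampled as in the network melted on $\{k\}$.
The variable $x_k$ enters $V^\ell$ through the loss and through the next pre-activations, so
\[
\partial_kV^\ell=\E[\partial_kf\mid\x^1,\dots,\x^\ell]+\sum_{k'\in I^{\ell+1}}w_{kk'}g_{k'}.
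\]
Alternating these identities from the first layer to the last gives
\[
\frac{\partial J}{\partial b_j}=\sum_\kappa w_\kappa\,\E_\kappa\Big[\partial_{e(\kappa)}f\prod_{k\in\kappa}\sigma_k'(s_k)\Big].
\]
Here $\kappa$ ranges over the paths starting at $j$, and $\E_\kappa$ refers to the network melted on $\kappa$.
By the definition of $\omega$, this sum is $\E T_j[\{j\}]$.
\end{proof}

The lemma alone would require one pass per unit.
To probe many units in one pass, we have to control how their paths disturb each other.

\subsection{Melting many paths}

For an array $Z=(Z_{00},Z_{10},Z_{01},Z_{11})$, define
\begin{align*}
\Delta_1Z&\coloneqq\max\{|Z_{10}-Z_{00}|,|Z_{11}-Z_{01}|\},\\
\Delta_2Z&\coloneqq\max\{|Z_{01}-Z_{00}|,|Z_{11}-Z_{10}|\},\\
\delta Z&\coloneqq Z_{11}-Z_{10}-Z_{01}+Z_{00}.
\end{align*}
Functions act on arrays entrywise.
For any of our activations $\sigma$,
\begin{equation}\label{eq:array}
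|\delta Z|\le2\min\{\Delta_1Z,\Delta_2Z\},\qquad \Delta_i\sigma(Z)\le\Delta_iZ,\qquad |\delta\sigma(Z)|\le|\delta Z|+\Delta_1Z\,\Delta_2Z.
\end{equation}
For the last inequality, replace $Z_{11}$ by $Z_{10}+Z_{01}-Z_{00}$, which changes $\sigma(Z_{11})$ by at most $|\delta Z|$.
The resulting mixed difference is an integral of $\sigma''$ over a rectangle of area at most $\Delta_1Z\,\Delta_2Z$.

\begin{lem}[Coupling of four bits]\label{lem:coupling}
For every array $p$ with entries in $[0,1]$, one can sample in constant time an array $Y$ with entries in $\{0,1\}$ such that
\[
\E Y=p,\qquad \E\Delta_iY\le3\Delta_ip\quad(i=1,2),\qquad \E[\Delta_1Y\,\Delta_2Y]\le|\delta p|.
\]
\end{lem}

\begin{proof}
Exchanging $0$ and $1$ in either index does not affect the claim, so we assume that $p_{00}$ is the smallest entry.
Put $t\coloneqq p_{01}-p_{00}$ and define subsets of $[0,1)$ by
\[
E_{00}\coloneqq[0,p_{00}),\quad D_1\coloneqq[p_{00},p_{10}),\quad D_2\coloneqq[1-t,1),\quad E_{10}\coloneqq E_{00}\cup D_1,\quad E_{01}\coloneqq E_{00}\cup D_2.
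\]
The sets $E_{00},E_{10},E_{01}$ have measures $p_{00},p_{10},p_{01}$.
Let $E\coloneqq E_{10}\cup E_{01}$.
By lengthening or shortening its intervals, choose a set $E_{11}$ of measure $p_{11}$ that contains $E$ or is contained in it.
Let $Y$ consist of the indicators of these four sets at a uniform point.

Write $o\coloneqq|D_1\cap D_2|$, so that $p_{11}-|E|=\delta p+o$.
If $o>0$, then $|E|=1$ and $\delta p+o\le0$.
In all cases, the set $(D_1\cap D_2)\cup(E\mathbin{\triangle}E_{11})$ has measure at most $o+|\delta p+o|=|\delta p|$.
Outside this set, $Y$ equals its first index on $D_1$, equals its second index on $D_2$, and is a constant array elsewhere.
This proves the last bound.
It also gives $\E\Delta_iY\le|D_i|+|\delta p|\le3\Delta_ip$.
\end{proof}

\begin{dfn}[Coupled passes]\label{dfn:coupled}
Let $\alpha,\beta\ge0$ with $\alpha+2\beta\le1$.
Put each unit of $I^1$ independently in $A$, in $B$, in $C$, or in none of them, with probabilities $\alpha,\beta,\beta,1-\alpha-2\beta$.
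Draw the paths and the variables $u_k$ once.
Generate, layer by layer, four passes with seeds
\[
S_{00}=A,\qquad S_{10}=A\cup B,\qquad S_{01}=A\cup C,\qquad S_{11}=A\cup B\cup C.
\]
Each $s_k$ and each $x_k$ is now an array.
A smooth unit outputs $\sigma_k(s_k)$.
A binary unit draws $Y_k$ from Lemma~\ref{lem:coupling} with $p=\sigma_k(s_k)$, using fresh randomness.
It outputs $u_k$ in the passes where it is melted, and the corresponding entry of $Y_k$ in the others.
\end{dfn}

Taken alone, each of the four passes has the law prescribed by Definition~\ref{dfn:transmission}.
We denote by $\E_j$ the expectation when $j$ is placed in $A$ and everything else is drawn as above.
For $\alpha>0$, this is the conditional expectation given $j\in A$.

\begin{thm}[Compositional convergence to second order]\label{th:convergence}
For every $j\in I^1$, the array of probes in the coupled passes satisfies
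\[
\E_j\Delta_1T_j\le(3\Lambda^3)^L\beta,\qquad \E_j(\delta T_j)^2\le4R\beta^2,\qquad\text{where }R\coloneqq(18\Lambda^6)^L.
\]
\end{thm}

\begin{proof}
Throughout, $\E$ stands for $\E_j$ conditioned on $\gamma_j$.

\textit{Step 1: the melted sets.}
The numbers $\nu_k\coloneqq\sum_{i\in I^1}\P(k\in\gamma_i)$, computed without conditioning, equal $1$ in the first layer and satisfy $\nu_k=\sum_{k'}\nu_{k'}|w_{k'k}|/\Lambda$ afterwards.
Hence $\nu_k\le1$ for all $k$, by \eqref{eq:A1}.
Put $\mu_k^1\coloneqq\one[k\in\Gamma(B)]$ and $\mu_k^2\coloneqq\one[k\in\Gamma(C)]$.
No seed lies in both $B$ and $C$, the seed $j$ lies in neither, and distinct seeds are independent.
A union bound over seeds, or over pairs of distinct seeds, gives
\begin{equation}\label{eq:base}
\E\mu_k^1\le\beta,\qquad \E[\mu_k^1\mu_{k'}^2]\le\beta^2\qquad\text{for all }k,k'\in I,
\end{equation}
including $k=k'$.

\textit{Step 2: one unit.}
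Let $\F_\ell$ be generated by the seeds, the paths, the variables $u_k$, and the layers before $\ell$ in the four passes.
For $k\in I^\ell$, put $X_k^i\coloneqq\mu_k^i+3\Delta_is_k$.
We claim that
\begin{align}
\E[\Delta_ix_k\mid\F_\ell]&\le X_k^i,\label{eq:first}\\
\E\big[\max\{\Delta_1x_k\,\Delta_2x_k,|\delta x_k|\}\mid\F_\ell\big]&\le2\big(X_k^1X_k^2+|\delta s_k|\big).\label{eq:second}
\end{align}
For a smooth unit, both follow from \eqref{eq:array}.

For a binary unit, consider the non-negative integers $Z^i\coloneqq\mu_k^i+\Delta_iY_k$.
If $Z^i=0$, then neither $Y_k$ nor the melting of $k$ depends on the $i$-th index, so $\Delta_ix_k=\delta x_k=0$.
As $x_k$ has entries in $[0,1]$, it follows that $\Delta_ix_k\le Z^i$ and $|\delta x_k|\le2Z^1Z^2$.
Lemma~\ref{lem:coupling} and \eqref{eq:array} now give \eqref{eq:first}, and also
\[
\E[Z^1Z^2\mid\F_\ell]\le\mu_k^1\mu_k^2+3\mu_k^1\Delta_2s_k+3\mu_k^2\Delta_1s_k+\Delta_1s_k\Delta_2s_k+|\delta s_k|\le X_k^1X_k^2+|\delta s_k|.
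\]
This proves \eqref{eq:second}.

\textit{Step 3: induction on the layers.}
Let $\mathcal X_\ell^i$ be the family consisting of $\mu_k^i$ for all $k\in I$, and of $\Delta_ix_k$ for $k$ in the first $\ell$ layers.
Let $m_\ell$ be the largest expectation of a member of $\mathcal X_\ell^1$.
Let $c_\ell$ be the largest of the numbers $\E[UU']$, with $U\in\mathcal X_\ell^1$ and $U'\in\mathcal X_\ell^2$, and $\E|\delta x_k|$, with $k$ in the first $\ell$ layers.
By \eqref{eq:base}, $m_0\le\beta$ and $c_0\le\beta^2$.

In the first layer, $\Delta_is_k=\delta s_k=0$.
In the other layers,
\[
\Delta_is_k\le\sum_{k'}|w_{k'k}|\,\Delta_ix_{k'},\qquad |\delta s_k|\le\sum_{k'}|w_{k'k}|\,|\delta x_{k'}|.
\]
Thus, for $k\in I^\ell$, the variable $X_k^i$ is bounded by a non-negative combination of members of $\mathcal X_{\ell-1}^i$, with deterministic coefficients of sum at most $1+3M$.
By \eqref{eq:first}, the same is true of $\E[U\mid\F_\ell]$ for every $U\in\mathcal X_\ell^i$.
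In particular, $m_\ell\le(1+3M)m_{\ell-1}$.

Two variables $U\in\mathcal X_\ell^1$ and $U'\in\mathcal X_\ell^2$ are independent given $\F_\ell$, unless they are $\Delta_1x_k$ and $\Delta_2x_k$ for the same $k\in I^\ell$.
In the independent case, $\E[UU']\le(1+3M)^2c_{\ell-1}$.
The remaining case and the new terms $\E|\delta x_k|$ are covered by \eqref{eq:second}.
Altogether,
\[
c_\ell\le2\big((1+3M)^2+M\big)c_{\ell-1}\le18\Lambda^2c_{\ell-1}.
\]
We conclude that $m_L\le(3\Lambda)^L\beta$ and $c_L\le(18\Lambda^2)^L\beta^2$.

\textit{Step 4: the probe.}
By \eqref{eq:probe}, $\Delta_iT_j\le\sum_ka_k\Delta_ix_k$.
Therefore $\E\Delta_1T_j\le\Lambda^{2L}m_L$, and \eqref{eq:array} gives
\[
\E(\delta T_j)^2\le4\,\E[\Delta_1T_j\,\Delta_2T_j]\le4\Lambda^{4L}c_L.
\]
Averaging over $\gamma_j$ finishes the proof.
\end{proof}

\begin{cor}[One pass]\label{cor:one}
Let $S$ have density $\lambda\in(0,1/2]$.
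For every $j\in I^1$, the estimator $G_j^\lambda\coloneqq\lambda^{-1}\one[j\in S]\,T_j[S]$ satisfies
\[
\Big|\E G_j^\lambda-\frac{\partial J}{\partial b_j}\Big|=|h_j(\lambda)-h_j(0)|\le(3\Lambda^3)^L\lambda,\qquad \E(G_j^\lambda)^2\le\frac{\Lambda^{2L}}{\lambda}.
\]
\end{cor}

\begin{proof}
For the bias, use Lemma~\ref{lem:path} and Theorem~\ref{th:convergence} with $\alpha=0$ and $\beta=\lambda$.
For the second moment, use \eqref{eq:probe}.
\end{proof}

Step 3 of the proof of Theorem~\ref{th:main} extends this estimator to all layers, with a factor $L$ in the second moment.
So transmission replaces the exponent $L$ of Theorem~\ref{th:lower} by $1$.

\begin{rmk}
Giving the four passes the same threshold noise would not suffice in Step 2.
For the array $p=(t,t+\beta,t+\beta,t+2\beta)$ we have $\delta p=0$, yet a common uniform threshold makes $\delta Y\ne0$ with probability $2\beta$.
Under Lemma~\ref{lem:coupling} this probability is zero.
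\end{rmk}

\section{Removing the bias}\label{sec:unbiased}

\subsection{Extrapolating to zero temperature}

At density $\lambda$, a unit is probed with probability $\lambda$, and reweighting multiplies second moments by $1/\lambda$.
By Theorem~\ref{th:convergence}, a mixed difference has second moment $O(\lambda^2)$, which leaves a factor $\lambda$ to spare.
We therefore express $h_j(0)$ as a series of mixed differences.
The series telescopes if the densities are powers of
\[
r\coloneqq\frac{\sqrt5-1}{2},\qquad r+r^2=1.
\]

\begin{dfn}[First-layer estimator]\label{dfn:estimator}
Let $\pi_n\coloneqq\frac1{10}(4/5)^n$ for $n\ge0$, so that $\sum_n\pi_n=1/2$.
Choose one of the following alternatives.
\begin{itemize}
\item With probability $1/2$, draw $S$ with density $r$ and put $S'\coloneqq I^1\setminus S$. Make three passes and return, for all $j\in I^1$,
\[
G_j\coloneqq2\Big(\frac{\one[j\in S]}{r}\,T_j[S]+\frac{\one[j\in S']}{r^2}\,T_j[S']-T_j[I^1]\Big).
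\]
\item With probability $\pi_n$, make the four coupled passes with $\alpha=r^{n+3}$ and $\beta=r^{n+2}$. Return, for all $j\in I^1$,
\[
G_j\coloneqq\frac{\one[j\in A]}{\pi_n\,r^{n+3}}\,\delta T_j .
\]
\end{itemize}
\end{dfn}

\begin{thm}[Unbiased gradients with width-independent variance]\label{th:main}
Assume \eqref{eq:A1} and \eqref{eq:A2}.
There is an estimator $\widehat G$ of the whole gradient of $J$ such that, for every bias or weight $\theta$,
\[
\E\widehat G_\theta=\frac{\partial J}{\partial\theta},\qquad \E\widehat G_\theta^{\,2}\le V\coloneqq110\,L\,\big(18(M+1)^6\big)^L .
\]
It uses at most four forward passes and four calls to $\nabla f$.
The expected number of further operations is linear in the number of parameters.
\end{thm}

\begin{proof}
\textit{Step 1: the second moment in the first layer.}
Let $G_j$ be as in Definition~\ref{dfn:estimator}.
By \eqref{eq:probe}, the first alternative contributes at most $2(1+r^{-2})^2\Lambda^{2L}\le27\Lambda^{2L}\le R$ to $\E G_j^2$.
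By Theorem~\ref{th:convergence}, the others contribute
\[
\sum_{n\ge0}\frac{\E_j(\delta T_j)^2}{\pi_nr^{n+3}}\le\sum_{n\ge0}\frac{4R\,r^{2n+4}}{\pi_nr^{n+3}}=\frac{40\,r}{1-5r/4}\,R\le109R .
\]
Thus $\E G_j^2\le110R$.
In particular, $G_j$ is integrable.

\textit{Step 2: the mean in the first layer.}
Define
\[
e_n\coloneqq h_j(r^{n+1})+h_j(r^{n+2})-h_j(r^n).
\]
Since $S'$ has density $r^2$, the first alternative contributes $e_0$ to $\E G_j$.
At level $n$ we have $\alpha+\beta=r^{n+1}$ and $\alpha+2\beta=r^n\le1$.
That level therefore contributes
\[
\E_j\,\delta T_j=h_j(r^n)-2h_j(r^{n+1})+h_j(r^{n+3})=e_{n+1}-e_n .
\]
By Corollary~\ref{cor:one} and Lemma~\ref{lem:path},
\[
\E G_j=\lim_{n\to\infty}e_n=h_j(0)=\frac{\partial J}{\partial b_j}.
\]

\textit{Step 3: all the parameters.}
Draw $\ell$ uniformly from $\{1,\dots,L\}$, and sample the layers before $\ell$ in the original network.
With their values fixed, the layers $\ell,\dots,L$ form a network with input $\x^{\ell-1}$, and \eqref{eq:A1} and \eqref{eq:A2} still hold.
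Apply Definition~\ref{dfn:estimator} to this network.
For $j\in I^\ell$ and $i\in I^{\ell-1}$, return
\[
\widehat G_{b_j}\coloneqq L\,G_j,\qquad \widehat G_{w_{ij}}\coloneqq L\,x_i\,G_j,
\]
and return zero for the other parameters.

Given $\ell$ and the earlier layers, $G_j$ has second moment at most $110R$ and mean $g_j$, in the notation of Lemma~\ref{lem:path}.
The law of the earlier layers does not depend on $b_j$ or $w_{ij}$, so $\partial J/\partial b_j=\E g_j$ and $\partial J/\partial w_{ij}=\E[x_ig_j]$.
Each layer is chosen with probability $1/L$, and $|x_i|\le1$.
This gives both the mean and the second moment.

Finally, $\nu_k\le1$ shows that each unit is visited by at most one path on average.
Hence the paths can be sampled, by scanning outgoing weights, and the probes evaluated in expected linear time.
\end{proof}

Averaging now gives root-mean-square error $\eps$ in each coordinate after $O(V\eps^{-2})$ passes, at any width.
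The standard descent argument \cite{Ghadimi} also gives a rate for the discrete objective itself, without annealing.

\begin{cor}
Fix the weights and set $D\coloneqq2\Lambda^{3L}$.
Run $K$ steps of stochastic gradient descent on the vector $\mathbf b$ of biases, using $\widehat G$ and the step size $\eta=\sqrt{2/(DVK)}$.
Then
\[
\frac1K\sum_{t=0}^{K-1}\frac{\E\|\nabla_{\mathbf b}J(\mathbf b_t)\|_2^2}{N}\le\sqrt{\frac{2DV}{K}} .
\]
\end{cor}

\begin{proof}
Change every bias by at most $\tau$, and couple the two networks through common paths, common $u_k$ and common uniform thresholds.
By induction on the layers, $\E|x_k-x_k'|\le\Lambda^L\tau$ for any fixed melted set.
By Lemma~\ref{lem:path} and Step 3 above, $\partial J/\partial b_j$ is the mean of a probe along a path starting at $j$.
This probe satisfies \eqref{eq:probe} as a function of all the units.
Its mean changes by at most $\Lambda^{3L}\tau$ through $\x$, and by at most $L\Lambda^L\tau$ through the biases on the path.
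So the Hessian of $J$ in $\mathbf b$ has absolute row sums at most $D$.
Being symmetric, it has spectral norm at most $D$.
Therefore
\[
\E J(\mathbf b_{t+1})\le\E J(\mathbf b_t)-\eta\,\E\|\nabla_{\mathbf b}J(\mathbf b_t)\|_2^2+\tfrac12\eta^2DNV .
\]
Sum over $t$ and use $\sup f-\inf f\le N$.
\end{proof}

\subsection{Testing the hypotheses}

Our estimator evaluates the loss at non-binary points, and it needs a bound on the Hessian that is stronger than Euclidean smoothness.
The next result shows that the first feature cannot be dropped and that Euclidean smoothness is not enough.

\begin{thm}\label{th:tight}
Consider one layer of $N$ binary logistic units with zero pre-activations.
Suppose that a randomised algorithm makes at most $q\ge1$ adaptive calls to $(f,\nabla f)$.
Suppose also that, for every $f$ in a given class, it returns an unbiased estimator of $\nabla_{\mathbf b}J$ with variance at most $W$ in each coordinate.
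There is an absolute constant $c>0$ such that the following hold for all large $N$.
\begin{enumerate}
\item If the class is defined by \eqref{eq:A2} and all calls are at binary points, then $W+1\ge cN/(q\log N)$.
\item If the class is defined by $\|\nabla f\|_\infty\le1$ and $\|\nabla^2f\|_{2\to2}\le1$, then $W+1\ge cN^{2^{-q}}$, wherever the calls are made.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{Step 1: a counting argument.}
Let $v$ be uniform on $\{-1,1\}^N$.
In each case we shall build losses $f_v$ with $\nabla_{\mathbf b}J=\zeta v$, where $\zeta$ is bounded below by a positive absolute constant.
Suppose that, for each value of the algorithm's randomness, the answers are determined by a function of $v$ with entropy at most $H$ bits.

Average $K\coloneqq\lfloor10W/\zeta^2\rfloor+1$ independent executions.
By Chebyshev's inequality, each sign $v_j$ is recovered with probability at least $9/10$.
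By Fano's inequality in each coordinate, the answers carry at least $N/2$ bits about $v$, given the randomness.
They carry at most $KH$ bits.
Hence
\begin{equation}\label{eq:fano}
W+1\ge c'N/H
\end{equation}
for an absolute constant $c'>0$.

\textit{Step 2: binary calls.}
Let $\varphi:[0,1]\to[-1,1]$ be smooth, equal to $-1$ on $[0,1/3]$ and to $1$ on $[2/3,1]$.
Put $z(\x)\coloneqq\sum_jv_j\varphi(x_j)$.
For a small absolute constant $a>0$, the loss $f_v\coloneqq az$ satisfies \eqref{eq:A2}, with $\zeta=a/2$.
At a binary point its gradient vanishes and its value has at most $N+1$ possibilities.
So we can take $H=q\log_2(N+1)$ in \eqref{eq:fano}, which proves the first claim.

\textit{Step 3: losses for the second claim.}
Let $\rho:\R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$.
Let $\psi$ be smooth and convex, zero on $(-\infty,1]$, with slope $1$ on $[2,\infty)$.
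Define
\[
t(\x)\coloneqq\sqrt N+\sum_j\rho(x_j),\qquad \Psi(z,t)\coloneqq t\,\psi(z/t),\qquad f_v(\x)\coloneqq a\,\Psi(z(\x),t(\x)).
\]
The first derivatives of $\Psi$ are bounded, and its second derivatives are $O(1/t)$.
The Hessians of $z$ and $t$ are diagonal and bounded.
Since $(\rho')^2\le2\|\rho''\|_\infty\rho$ and $(\varphi')^2\le\|\varphi'\|_\infty^2\rho$, we have $\|\nabla z\|_2^2+\|\nabla t\|_2^2=O(t)$.
By the chain rule, $f_v$ belongs to the second class for a small absolute constant $a>0$.

At binary points $t=\sqrt N$.
If $Z$ is a sum of $N-1$ independent uniform signs, then
\[
\zeta=\frac a4\,\E\big[\Psi(Z+1,\sqrt N)-\Psi(Z-1,\sqrt N)\big]\ge\frac a2\,\P(Z\ge2\sqrt N+1),
\]
which is bounded below for large $N$ by the central limit theorem.

\textit{Step 4: the entropy of the answers.}
Fix the algorithm's randomness, and encode the answer at $\x$ as follows.
One bit says whether $z(\x)\le t(\x)$, in which case the value and the gradient vanish.
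Otherwise we list $v_j$ for the indices with $x_j\in(1/3,2/3)$, of which there are at most $t(\x)<z(\x)$.
We then give the integer $\sum v_j\varphi(x_j)$, summed over the other indices.
This message determines the answer.
Given $\x$, the messages form a prefix code with lengths at most $2+\log_2(2N+1)+|z(\x)|$.

Let $H_m\le N$ be the entropy of the first $m$ messages, which determine the next point $\x$.
At any fixed point, $\E e^{\eta|z|}\le2e^{\eta^2N/2}$ for $\eta>0$.
As in \cite{Russo}, the variational formula for relative entropy gives
\[
\eta\,\E|z(\x)|\le(H_m+1)\ln2+\eta^2N/2 .
\]
Optimising $\eta$, we find $\E|z(\x)|\le\sqrt{2N(H_m+1)}$.
Entropy is at most the expected length of a prefix code, so
\[
H_{m+1}+1\le C\sqrt{N(H_m+1)}
\]
for an absolute constant $C\ge1$.
Starting from $H_0=0$, we obtain $H_q\le C^2N^{1-2^{-q}}$, and \eqref{eq:fano} proves the second claim.
\end{proof}

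\begin{rmk}
The first claim applies to the estimators of \cite{Williams,ARM,DisARM,Stein,Titsias}, counting any calls used to fit control variates.
For them, the number of calls times $W+1$ is at least of order $N/\log N$, on a class where Theorem~\ref{th:main} keeps this product bounded.
\end{rmk}

\section{Conclusions}

We have asked whether networks of binary units admit a gradient estimator that is unbiased, costs a bounded number of passes, and does not deteriorate with the width.
Under \eqref{eq:A1} and \eqref{eq:A2}, they do.
\begin{enumerate}
\item Theorem~\ref{th:lower} shows that tuning a relaxation layer by layer cannot achieve this: bias $\eps$ forces variance $\Omega(\eps^{-L})$.
\item Theorem~\ref{th:convergence} shows that transmission, imposed on each sample, removes the depth from this exponent and controls mixed differences uniformly in the width.
\item Theorem~\ref{th:main} turns that control into an exactly unbiased estimator with four passes. Theorem~\ref{th:tight} shows that non-binary evaluations are necessary, and that a spectral bound on the Hessian cannot replace \eqref{eq:A2}.
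\end{enumerate}

Our constant is exponential in the depth, like the corresponding norm bound for ordinary backpropagation.
It is large, and we make no claim about practical performance.
Dense layers of width $n$ with weights of order $n^{-1/2}$ do not satisfy \eqref{eq:A1} uniformly in $n$.
Whether their structure permits a similar estimator remains open.

\end{document}
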